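# Moving Actuator-sensor Pairs for Stable Stochastic Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the actuator and the sensor of a time-invariant linear-quadratic-Gaussian (LQG) control system should stand still. The system matrix is Hurwitz of size $n$, the noise covariances and cost weights are identities, and the devices may follow any periodic motion under pointwise bounds on their norms. We measure a design by the cost it saves relative to the uncontrolled system. The benchmark is the best fixed design, which may split the same gains over any number of devices. Moving only the actuator, or only the sensor, never beats this benchmark. Moving both can: the largest ratio of the savings is $\Theta(n)$ at arbitrary gains and $\Theta(\sqrt n)$ in the limit of small gains. Both orders are reached with one actuator and one sensor. In the small-gain limit, the ratio is $1$ for symmetric matrices and less than $2$ for normal matrices.

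## I. Introduction

Chen [1] posed the problem of choosing an actuator vector $b$ and a sensor vector $c$, of prescribed norms, that minimize the optimal LQG cost. He observed that the two choices are coupled, although the controller and the filter are not. We study a consequence of this coupling. Let the devices move periodically:

$$
\begin{cases}
dx_t=Ax_t\,dt+b(t)u(t)\,dt+dw_t,\\
dy_t=c(t)^\top x_t\,dt+d\nu_t,
\end{cases}\tag{1}
$$

where $A\in\mathbb R^{n\times n}$ is Hurwitz, $|b(t)|^2\le\epsilon$ and $|c(t)|^2\le\delta$. The cost is

$$
\limsup_{t\to\infty}\ \mathbb E\,\frac1t\int_0^t\big(|x|^2+|u|^2\big).
$$

Neither the plant nor the cost depends on time. Can motion nevertheless help, and by how much?

One moving device can imitate several fixed ones by switching quickly among them. To exclude this effect, we let the fixed design use any number of devices with the same total gain. What remains is the effect of synchronization, since the value of a measurement depends on where the actuator will be afterwards.

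*Literature review.* Belabbas [2] studied the design of a fixed sensor. The joint problem is solved in [1] for negative definite $A$ with distinct eigenvalues and small gains. An alternating method for general fixed configurations is given in [3]. Trélat and Zuazua [4] compare fixed actuators of different ranks under a common gain budget, for a Gramian criterion.

Measurement scheduling goes back at least to Athans [5]. The closest result we know is that of Le Ny, Feron and Dahleh [6]. For continuous-time Kalman filtering, they show that a time-invariant relaxation bounds the performance of every sensor schedule, and that fast switching approaches the bound. Our Proposition 1 is the LQG counterpart of their bound. Our theorems determine how badly it fails when both devices move. Siami and Jadbabaie [7] construct joint schedules that approximate the Hankel singular values of a fully actuated and sensed system; for their criterion, the two schedules can be designed separately. We know of no earlier determination of the advantage of joint motion for the LQG cost.

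*Outline of contribution and organization of the paper.* Section II defines the ratio $\rho$ of the best saving with periodic motion to the best saving without it, and its small-gain limit $\rho_0$. Section III shows that $\rho\le n$ at all gains, and that $\rho\ge n/1000$ occurs for every $n\ge120$. Section IV shows that $\rho_0\le\pi\sqrt{2n}$, and that $\rho_0\ge\sqrt n/28$ occurs for every $n\ge24$. It also treats normal matrices. The constants are not optimized. All ratios compare savings, and we make no claim about the ratio of total costs.

## II. Preliminaries and problem formulation

### A. Preliminaries about periodic LQG control

We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_{\rm op}$ for the operator norm. A *design* is a pair $(b,c)$ of bounded measurable functions with a common period $T>0$. Their values are real matrices with $n$ rows and any number of columns. A design is *fixed* if it is constant, and *scalar* if $b$ and $c$ have one column each. It has *gains* $(\epsilon,\delta)$ if $|b(t)|^2\le\epsilon$ and $|c(t)|^2\le\delta$ for all $t$. The processes $w$ and $\nu$ are independent standard Wiener processes.

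We use the following standard facts (see [8] for the periodic Riccati theory). Since $A$ is Hurwitz, the equations

$$
-\dot K=A^\top K+KA-Kbb^\top K+I,\qquad \dot\Sigma=A\Sigma+\Sigma A^\top-\Sigma cc^\top\Sigma+I
$$

have unique periodic positive semidefinite solutions. The separation principle gives an optimal control law, which is linear, $T$-periodic and exponentially stabilizing. Its cost $\Phi(b,c)$ is the mean of $\operatorname{tr}(K+Kbb^\top K\Sigma)$ over a period. Let $K_0,\Sigma_0,\Phi_0$ be the values for $b=c=0$. The *saving* of a design is

$$S(b,c):=\Phi_0-\Phi(b,c).$$

A *kernel* is a real matrix function with $Q(t+T,t'+T)=Q(t,t')$ and

$$
\|Q\|^2:=\frac1T\int_0^T\!\!\int_{\mathbb R}|Q(t,t')|^2\,dt'\,dt<\infty .
$$

By periodicity, the two ranges of integration may be exchanged. The associated inner product is $\langle\cdot,\cdot\rangle$. A kernel is *causal* if it vanishes for $t<t'$. Products denote compositions of operators, with $b$ and $c$ acting by multiplication.

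We identify a stable rational transfer matrix $P$ with its impulse response and its convolution operator. A hat denotes a Laplace transform where this is needed. If $P$ is strictly proper, then $\|P\|$ is its $H_2$ norm. Both $\|PQ\|$ and $\|QP\|$ are at most $\|P\|_\infty\|Q\|$. The average

$$
\operatorname{av}(Q)(\tau):=\frac1T\int_0^TQ(t+\tau,t)\,dt
$$

is the orthogonal projection onto time-invariant kernels. It commutes with composition by time-invariant operators on either side.

Let $P$ be any square, real, stable and strictly proper transfer matrix, and put $P^\sim(s):=P(-s)^\top$. Let $H$ be the causal part of $P^\sim PP^\sim$:

$$
H(\tau)=\int_0^\infty\!\!\int_0^\infty P(u)^\top P(u+\tau+v)P(v)^\top du\,dv,\qquad\tau\ge0.\tag{2}
$$

Then $\langle P,PZP\rangle=\langle H,Z\rangle$ for every causal kernel $Z$. Define

$$
\mathcal E(Q):=\|Q\|^2+\|PbQ\|^2+\|Qc^\top P\|^2+\|PbQc^\top P\|^2,
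$$

$$
S_P(b,c):=\sup_{Q\ne0\text{ causal}}\frac{\langle H,bQc^\top\rangle^2}{\mathcal E(Q)},\qquad G(b,c):=\|b^\top Hc\|^2.\tag{3}
$$

For a fixed design, time-invariant kernels suffice in (3), because averaging preserves the numerator and does not increase $\mathcal E$. The next lemma is a form of the Youla parametrization [9].

**Lemma 1.** *If $P=(sI-A)^{-1}$, then $S=S_P$ and $H(\tau)=K_0e^{A\tau}\Sigma_0$. For any $P$, and any design with gains $(\epsilon,\delta)$,*

$$
\mu^{-1}G(b,c)\le S_P(b,c)\le G(b,c),\qquad \mu:=(1+\epsilon\|P\|_\infty^2)(1+\delta\|P\|_\infty^2).\tag{4}
$$

*Proof.* The formula for $H$ follows from (2). The output of the uncontrolled system, $\dot y^0=\dot y-c^\top Pbu=c^\top P\dot w+\dot\nu$, is available to the controller. In steady state, the optimal law has the form $u=-Q\dot y^0$ with a bounded, exponentially decaying causal kernel $Q$. Conversely, each such kernel defines a law, under which

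$$
x=(P-PbQc^\top P)\dot w-PbQ\dot\nu,\qquad u=-Qc^\top P\dot w-Q\dot\nu .
$$

The cost is $\|P\|^2-2\langle H,bQc^\top\rangle+\mathcal E(Q)$, and $\|P\|^2=\Phi_0$. These kernels are dense among causal kernels, so optimizing the scale of $Q$ gives $S=S_P$.

Finally, (4) follows from $\|Q\|^2\le\mathcal E(Q)\le\mu\|Q\|^2$ and $\langle H,bQc^\top\rangle=\langle b^\top Hc,Q\rangle$. ∎

### B. Problem formulation: the advantage of motion

Let $S_{\rm mov}$ and $S_{\rm fix}$ be the suprema of $S$ over all designs and over fixed designs, respectively, with gains $(\epsilon,\delta)$. Let $G_{\rm mov}$ and $G_{\rm fix}$ be the corresponding suprema of $G$ with gains $(1,1)$. All four are positive, since $H(0)=K_0\Sigma_0\ne0$. Put

$$
\rho(A;\epsilon,\delta):=S_{\rm mov}/S_{\rm fix},\qquad\rho_0(A):=G_{\rm mov}/G_{\rm fix}.
$$

We use the same notation for a general $P$ with $H\neq0$. By (4),

$$
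\mu^{-1}\rho_0(A)\le\rho(A;\epsilon,\delta)\le\mu\,\rho_0(A),\tag{5}
$$

so $\rho\to\rho_0$ as $\epsilon,\delta\to0$. Expanding $G$ over the columns of $b$ and $c$ shows that

$$
G_{\rm fix}=\max_{x,y\in\mathbb R^n,\ |x|=|y|=1}\int_0^\infty\big(x^\top H(\tau)y\big)^2d\tau.\tag{6}
$$

On fixed unit vectors, $-G$ is the small-gain potential $\overline\Phi$ of [1].

**Moving actuator-sensor problem.** Determine how large $\rho$ and $\rho_0$ can be for Hurwitz matrices of size $n$.

## III. The advantage of motion at arbitrary gains

### A. Moving one device only

For a design $(b,c)$, define the constant symmetric matrices

$$
b_\circ:=\Big(\frac1T\int_0^Tbb^\top\Big)^{1/2},\qquad c_\circ:=\Big(\frac1T\int_0^Tcc^\top\Big)^{1/2}.
$$

They satisfy the same gain bounds. Using pseudoinverses, put $v_b=b_\circ^+b$ and $v_c=c_\circ^+c$. Then $b=b_\circ v_b$ and $c=c_\circ v_c$ almost everywhere, and the means of $v_bv_b^\top$ and $v_cv_c^\top$ are orthogonal projections. Bessel's inequality, applied at each lag $\tau$, gives

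$$
\|\operatorname{av}(v_bR)\|\le\|R\|,\qquad\|\operatorname{av}(Rv_c^\top)\|\le\|R\|\tag{7}
$$

for all kernels $R$ of compatible size.

**Proposition 1.** *If $b$ is constant, then $S(b,c)\le S(b,c_\circ)$. If $c$ is constant, then $S(b,c)\le S(b_\circ,c)$.*

*Proof.* Let $b$ be constant. Given $Q$, put $Q'=\operatorname{av}(Qv_c^\top)$. Then $Q'c_\circ=\operatorname{av}(Qc^\top)$, so the numerator in (3) is the same for $(b,c_\circ,Q')$ as for $(b,c,Q)$. By (7), the first two terms of $\mathcal E$ do not increase. The last two do not increase because $\operatorname{av}$ is a projection. The other case is symmetric. ∎

### B. The linear bound

**Theorem 1.** *For every Hurwitz $A\in\mathbb R^{n\times n}$ and all $\epsilon,\delta>0$,*

$$\rho(A;\epsilon,\delta)\le n.$$

*For every $n\ge120$, there are a Hurwitz $A\in\mathbb R^{n\times n}$ and a scalar design with $|b(t)|=|c(t)|=1$ such that, for $\epsilon=\delta=1$,*

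$$S(b,c)\ge\frac n{1000}\,S_{\rm fix}.$$

**Remark 1.** In the example, every useful input must be followed by corrections in $m$ orthogonal directions, with $m$ proportional to $n$. A fixed actuator spreads its gain over these directions and loses a factor $m$. A fixed sensor loses another. A moving device can follow the directions, but only for one starting time in each period of length $6m$. If the two devices choose the same starting time, the pair pays this factor only once.

*Proof of the upper bound.* Given $(b,c,Q)$, put $b'=\sqrt{\epsilon/n}\,I$ and $Q'=\sqrt{n/\epsilon}\,bQ$. Then $|b'|^2=\epsilon$ and $b'Q'=bQ$. The first and third terms of $\mathcal E$ grow by a factor of at most $n$. The other terms and the numerator are unchanged. Hence

$$S(b,c)\le nS(b',c)\le nS(b',c_\circ)\le nS_{\rm fix},$$

where the second inequality is Proposition 1. ∎

The lower bound is proved in the next two subsections.

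### C. From transfer matrices to system matrices

It is easier to construct a transfer matrix $P$ than a matrix $A$. The following lemma shows that this is enough.

**Lemma 2.** *Let $P=L(sI-F)^{-1}J$ be $N\times N$, with $F\in\mathbb R^{d\times d}$ Hurwitz and $H\ne0$. Let $n\ge d+2N$. Suppose that a scalar design with $|b(t)|=|c(t)|=1$ satisfies $S_P(b,c)>\gamma S_{\rm fix}$ for gains $(1,1)$. Then the same holds for some Hurwitz $A\in\mathbb R^{n\times n}$ and some scalar design with unit norms. The analogous statement holds for the inequality $G(b,c)>\gamma G_{\rm fix}$.*

*Proof.* For $a,r>0$, consider the Hurwitz matrix

$$
A=\begin{bmatrix}-aI_N&0&0\\ raJ&F&0\\ 0&raL&-aI_N\end{bmatrix}\oplus(-I_{n-d-2N}).
$$

Block $(3,1)$ of its resolvent is $r^2a^2(s+a)^{-2}P$. For fixed $a$, all other blocks are $O(r)$ as $r\to\infty$. Moreover $a^2(s+a)^{-2}P\to P$ as $a\to\infty$, because $P$ is strictly proper. These estimates hold in both the $H_2$ and $H_\infty$ norms. Hence there are Hurwitz matrices $A_k$ and numbers $g_k>0$ such that, in both norms,

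$$
P_k:=g_k^{-1}(sI-A_k)^{-1}\longrightarrow\tilde P:=V_{\rm o}PV_{\rm i}^\top .
$$

Here $V_{\rm i}$ and $V_{\rm o}$ are the inclusions of the first and third blocks of coordinates.

It follows that the kernels (2) converge in norm. Also, $\sqrt{\mathcal E(Q)}$ changes by $o(1)\|Q\|$, uniformly over designs with gains $(1,1)$. Since $\mathcal E(Q)\ge\|Q\|^2$, we get $S_{P_k}\to S_{\tilde P}$ uniformly over these designs, and likewise for $G$.

We have $S_{\tilde P}(b',c')=S_P(V_{\rm i}^\top b',V_{\rm o}^\top c')$, and likewise for $G$. So $\tilde P$ and $P$ have the same suprema over fixed designs. The design $(V_{\rm i}b,V_{\rm o}c)$ therefore satisfies the required strict inequality for $P_k$ when $k$ is large.

Multiplying $P_k$ by $g_k$ leaves ratios of values of $G$ unchanged. This proves the statement about $G$.

For $S$, (3) gives $S_{gP}(b/g,c/g)=g^2S_P(b,c)$. Thus $A_k$ satisfies the inequality with gains $(g_k^{-2},g_k^{-2})$. Finally, the substitution

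$$(A,b(t),c(t))\mapsto(gA,\,gb(gt),\,gc(gt))$$

divides the Riccati solutions, and hence all costs, by $g$. Taking $g=g_k$ restores unit gains. ∎

### D. An example with linear advantage

Fix $m\ge2$, and put

$$
\theta(s)=\frac{1-s}{1+s},\qquad\sigma(s)=\frac1{1+s},\qquad\Lambda=2m^2.
$$

The operator $\theta$ is an isometry of $L^2(0,\infty)$. The Laguerre functions $\ell_1,\dots,\ell_m$, defined by $\hat\ell_j=\sqrt2\,\sigma\theta^{j-1}$, are orthonormal, and $\ell_1(t)=\sqrt2e^{-t}$. Write $\ell=(\ell_1,\dots,\ell_m)^\top$.

Define an $m\times m$ transfer matrix $D$ by

$$
(Du)_1=u_1,\qquad(Du)_j=\Lambda(u_j-\theta u_{j-1})\quad(2\le j\le m).
$$

Rows $2,\dots,m$ of $D$ annihilate $\ell$. Set

$$
M=\sigma\begin{bmatrix}D&e_1e_1^\top\\0&D^\top\end{bmatrix},\qquad
P=\begin{bmatrix}\theta^2I&0\\0&I\end{bmatrix}M\begin{bmatrix}I&0\\0&\theta^2I\end{bmatrix}.\tag{8}
$$

This $P$ has size $N=2m$. Realizing the factors in series gives a stable realization of dimension at most $8m$.

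**Proposition 2.** *For (8) and gains $(1,1)$, we have $S_{\rm fix}\le1/(8m^4)$. Some scalar design with unit norms satisfies*

$$
S_P(b,c)\ge\frac{(1-e^{-12m})^4}{384\,m(m+2)^2}.
$$

*Proof.* **Step 1: the kernel $H$.** Since $\theta^\sim\theta=1$,

$$
P^\sim PP^\sim=\begin{bmatrix}I&0\\0&\theta^{-2}I\end{bmatrix}M^\sim MM^\sim\begin{bmatrix}\theta^{-2}I&0\\0&I\end{bmatrix}.
$$

In the left half-plane, $M^\sim MM^\sim$ has only one pole, at $-1$, of order at most two. The factor $\theta^{-2}$ cancels this pole in every block except $(1,2)$. The first row of $D$ is $e_1^\top$, so block $(1,2)$ equals

$$
(\sigma D)^\sim\,\sigma e_1e_1^\top\,(\sigma D^\top)^\sim=\frac{e_1e_1^\top}{(1+s)(1-s)^2}.
$$

Taking the causal part, we obtain

$$
H(\tau)=\tfrac14e^{-\tau}e_1e_{m+1}^\top.\tag{9}
$$

**Step 2: fixed designs.** Let $b,c$ be constant with $|b|,|c|\le1$. By spectral factorization [10], there are real rational matrices $\Delta_b,\Delta_c$, proper and stable together with their inverses, such that for all $v\in L^2(0,\infty)$,

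$$
\|\Delta_bv\|^2=\|v\|^2+\|Pbv\|^2,\qquad\|\Delta_cv\|^2=\|v\|^2+\|P^\top cv\|^2.
$$

For time-invariant $Q$, we then have $\mathcal E(Q)=\|\Delta_bQ\Delta_c^\top\|^2$.

Let $b_1$ consist of the first $m$ rows of $b$. Put $u=b_1v$ and $\alpha_j=\langle u_j,\ell_j\rangle$. Orthonormality gives

$$
\Big|\sum_j\alpha_j\Big|\le\|v\|\,\|b_1^\top\ell\|=\|v\|\,|b_1|\le\|v\|.\tag{10}
$$

For $j\ge2$, put $g_j=u_j-\theta u_{j-1}$ and $h_j=\sigma g_j$. Then $\alpha_j-\alpha_{j-1}=\langle g_j,\ell_j\rangle$. Row $j$ of $Pbv$ is $\Lambda\theta^2h_j$, so

$$\Lambda^2\sum_j\|h_j\|^2\le\|Pbv\|^2.$$

We have $2h_j=g_j+\theta g_j$, and $\langle\theta g_j,\ell_1\rangle=0$ because $\theta(1)=0$. Telescoping yields

$$
\langle g_j,\ell_j\rangle=2\sum_{i=1}^j(-1)^{j-i}\langle h_j,\ell_i\rangle,
$$

which has modulus at most $2\sqrt m\,\|h_j\|$. Hence $|\alpha_j-\alpha_1|\le2m\|Pbv\|/\Lambda$ for all $j$. Together with (10), this gives

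$$
m|\alpha_1|\le\|v\|+\|Pbv\|\le\sqrt2\,\|\Delta_bv\|.
$$

Now $\alpha_1=\sqrt2\,e_1^\top b\,\hat v(1)$. Taking $\hat v=\sigma\hat\Delta_b^{-1}x$ with arbitrary real $x$, we find

$$
|e_1^\top b\,\hat\Delta_b(1)^{-1}|\le\sqrt2/m.
$$

The same argument, applied to the last $m$ rows of $c$ and of $P^\top cv$, gives $|e_{m+1}^\top c\,\hat\Delta_c(1)^{-1}|\le\sqrt2/m$.

Put $R=\Delta_bQ\Delta_c^\top$. Then $|\hat R(1)|\le\|R\|/\sqrt2$, and (9) gives

$$
|\langle H,bQc^\top\rangle|=\tfrac14\big|e_1^\top b\,\hat Q(1)c^\top e_{m+1}\big|\le\frac14\cdot\frac2{m^2}\cdot\frac{\|R\|}{\sqrt2}.
$$

Since $\|R\|^2=\mathcal E(Q)$, we conclude that $S_{\rm fix}\le1/(8m^4)$.

**Step 3: a moving design.** Let $T=6m$. For $0\le t<T$, define

$$
b(t)=\frac1{|\ell(t)|}\begin{bmatrix}\ell(t)\\0\end{bmatrix},\qquad c(-t)=\frac1{|\ell(t)|}\begin{bmatrix}0\\\ell(t)\end{bmatrix},
$$

and extend periodically. The denominator is nonzero because $\ell_1>0$. Put $u=\ell\,\mathbf 1_{[0,T)}$ and $a(t)=|u(t)|$. Take the causal kernel

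$$
Q(t,t')=\sum_{k\in\mathbb Z}a(t-kT)\,a(kT-t').
$$

By (9),

$$
\langle H,bQc^\top\rangle=\frac1{4T}\Big(\int_0^Te^{-t}\ell_1(t)\,dt\Big)^2=\frac{(1-e^{-2T})^2}{8T}.\tag{11}
$$

Let $U$ be the column vector function with components $a$ and $\sigma\theta^2Du$. Up to zero rows and columns, the four kernels in $\mathcal E(Q)$ are the blocks of

$$\sum_kU(t-kT)\,U(kT-t')^\top.$$

We claim that, for square-summable real $x=(x_k)$,

$$
\Big\|\sum_kx_kU(\cdot-kT)\Big\|^2\le(m+2)|x|^2.\tag{12}
$$

The translates of $u$ have disjoint supports, and $\|\sigma\theta^2\|_\infty=1$. So the component $a$ contributes at most $m|x|^2$, and the first row of $D$ contributes at most $|x|^2$.

The other rows of $D$ annihilate $\ell$ and have joint $H_\infty$ norm at most $2\Lambda$. In these rows we may replace $u$ by $-\ell\,\mathbf 1_{[T,\infty)}$. Cutting this tail into intervals of length $T$ bounds the norm of their contribution by

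$$
2\Lambda|x|\sum_{i\ge1}\|\ell\,\mathbf 1_{[iT,(i+1)T)}\|.
$$

On the line $\operatorname{Re}s=-1/2$ we have $|\theta|\le3$. Plancherel's theorem on this line gives

$$\int_0^\infty e^t|\ell(t)|^2dt\le\sum_{j=1}^m2\cdot9^{j-1}\le 9^m/4.$$

The sum over $i$ is therefore at most $3^me^{-T/2}$. Since $2\Lambda\,3^me^{-T/2}=4m^2(3/e^3)^m\le1$, the claim follows.

Apply (12) to each column for fixed $t'$, and integrate over $0\le t'<T$. This gives

$$\mathcal E(Q)\le\frac{(m+2)\|U\|^2}{T}\le\frac{(m+2)^2}{T}.$$

Substituting this bound and (11) into (3) proves the proposition. ∎

*Proof of the lower bound in Theorem 1.* Take $m=\lfloor n/12\rfloor\ge10$. By Proposition 2,

$$
\frac{S_P(b,c)}{S_{\rm fix}}\ge\frac{(1-e^{-12m})^4m^3}{48(m+2)^2}>\frac m{70}>\frac n{1000}.
$$

Since $d+2N\le12m\le n$, Lemma 2 applies. ∎

## IV. Analysis of the small-gain limit

We now turn to $\rho_0$, which describes the regime analyzed in [1]. All designs in this section have gains $(1,1)$.

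### A. Symmetric and normal matrices

**Proposition 3.** *Let $A$ be normal and Hurwitz, and let $\lambda=-\alpha+i\omega$ be an eigenvalue of largest real part. Then $G_{\rm mov}=1/(32\alpha^5)$ and*

$$
\rho_0(A)\le\frac{2|\lambda|}{|\lambda|+\alpha}<2,
$$

*with equality in the first inequality if $n=2$. In particular, $\rho_0(A)=1$ if $A$ is symmetric.*

*Proof.* Here $K_0=\Sigma_0=-(A+A^\top)^{-1}$. Thus $\|H(\tau)\|_{\rm op}=e^{-\alpha\tau}/(4\alpha^2)$, and $G_{\rm mov}\le1/(32\alpha^5)$. Equality holds for $b(t)=c(t)=e^{(A+\alpha I)t}v$, where $v$ is a unit vector in a real invariant line or plane belonging to $\lambda$.

If $\omega=0$, this design is fixed and $\rho_0=1$. Otherwise, the best fixed pair in that plane gives

$$
\frac1{16\alpha^4}\max_\varphi\int_0^\infty e^{-2\alpha\tau}\cos^2(\omega\tau+\varphi)\,d\tau=\frac1{64\alpha^4}\Big(\frac1\alpha+\frac1{|\lambda|}\Big).
$$

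This is a lower bound for $G_{\rm fix}$, and it is exact when $n=2$. ∎

So the fixed pair found in [1] remains optimal, to leading order in the gains, among all periodic designs. On the other hand, motion already helps for a single damped oscillation.

### B. The square-root bound

The first step compares a design with its time average.

**Lemma 3.** *Every design with gains $(1,1)$ satisfies $G(b,c)\le\|H\|\,G(b_\circ,c_\circ)^{1/2}$.*

*Proof.* Put $Q=b^\top Hc$ and $Z=\operatorname{av}(bQc^\top)$. Then $\langle H,Z\rangle=\|Q\|^2=G(b,c)$. We can write

$$Z=b_\circ Z_1=Z_2c_\circ,\qquad Z_1=\operatorname{av}(v_bQc^\top),\quad Z_2=\operatorname{av}(bQv_c^\top).$$

By (7), both $Z_1$ and $Z_2$ have norm at most $\|Q\|$.

Index rows by an orthonormal eigenbasis of $b_\circ$, with eigenvalues $\beta_i$. Index columns by one of $c_\circ$, with eigenvalues $\gamma_j$. Then

$$
|H_{ij}Z_{ij}|=|H_{ij}|^{1/2}\,|\beta_iH_{ij}\gamma_j|^{1/2}\,|(Z_1)_{ij}|^{1/2}\,|(Z_2)_{ij}|^{1/2}.
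$$

Sum over $i,j$, integrate, and apply Hölder's inequality with four equal exponents. The result is $\|Q\|^2\le\|H\|^{1/2}\|b_\circ Hc_\circ\|^{1/2}\|Q\|$, which proves the lemma. ∎

The second step bounds $\|H\|$ in terms of the state dimension. The quantity $\kappa$ below is the one in the Weiss conjecture on admissible operators [11]. Hankel operators with power weights are a classical tool [12]; the estimate we need is proved directly.

**Lemma 4.** *Let $H(\tau)=Le^{F\tau}J$ be real, with $F\in\mathbb R^{n\times n}$ Hurwitz. Then*

$$
\|H\|\le\pi\sqrt n\,\kappa,\qquad\kappa^2:=\sup_{\operatorname{Re}s>0}2\operatorname{Re}s\,\|\hat H(s)\|_{\rm op}^2.
$$

*Proof.* Consider the Hilbert–Schmidt operators on vector-valued $L^2(0,\infty)$ with integral kernels

$$
\Gamma(u,v)=\frac{H(u+v)}{(uv)^{1/4}},\qquad\Gamma'(u,v)=\frac{(uv)^{1/4}H(u+v)}{u+v}.
$$

The first factors through $\mathbb R^n$, so its rank is at most $n$. Integrating along the segments $u+v=\tau$ gives

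$$
\|\Gamma\|_{\rm HS}^2=\pi\|H\|^2,\qquad\langle\Gamma,\Gamma'\rangle_{\rm HS}=\|H\|^2.\tag{13}
$$

We claim that $\|\Gamma'\|_{\rm op}\le\sqrt\pi\,\kappa$. For $f\in L^2(0,\infty)$ and $y>0$, put $f_y(v)=v^{1/4}e^{-yv}f(v)$. Since $(u+v)^{-1}=2\int_0^\infty e^{-2y(u+v)}dy$,

$$
\langle g,\Gamma'f\rangle=2\int_0^\infty\!\!\iint g_y(u)^\top e^{-y(u+v)}H(u+v)f_y(v)\,du\,dv\,dy.
$$

The Hankel operator with kernel $e^{-y(u+v)}H(u+v)$ has norm at most $\sup_\omega\|\hat H(y+i\omega)\|_{\rm op}\le\kappa/\sqrt{2y}$. Moreover,

$$\int_0^\infty y^{-1/2}\|f_y\|^2dy=\sqrt{\pi/2}\,\|f\|^2.$$

The Cauchy–Schwarz inequality now gives

$$
|\langle g,\Gamma'f\rangle|\le\sqrt2\,\kappa\int_0^\infty y^{-1/2}\|g_y\|\,\|f_y\|\,dy\le\sqrt\pi\,\kappa\,\|g\|\,\|f\|,
$$

which is the claim.

The trace norm of $\Gamma$ is at most $\sqrt n\,\|\Gamma\|_{\rm HS}$. By (13),

$$\|H\|^2\le\sqrt n\,\|\Gamma\|_{\rm HS}\,\|\Gamma'\|_{\rm op}\le\pi\sqrt n\,\kappa\,\|H\|.\qquad∎$$

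### C. An example with square-root advantage

We use the quadratic-phase vectors from the construction of mutually unbiased bases [13]. Let $p$ be an odd prime, and put $\chi(x)=e^{2\pi ix}$. For $1\le j\le p$ and $0\le k<p$, define

$$
z_{jk}=p^{-1/2}\Big(\chi\big((ja^2+ka)/p\big)\Big)_{a=0}^{p-1}\in\mathbb C^p,\qquad q_{jk}=jp-k.
$$

The $q_{jk}$ are distinct positive integers.

For odd $p$, the congruences $a_1+a_2\equiv a_3+a_4$ and $a_1^2+a_2^2\equiv a_3^2+a_4^2$ force the unordered pairs $\{a_1,a_2\}$ and $\{a_3,a_4\}$ to agree. Expanding and summing over $j,k$ gives the known fourth-moment identity

$$
\sum_{j,k}|x^\top z_{jk}|^4=2-\sum_ax_a^4\le2\qquad(x\in\mathbb R^p,\ |x|=1).\tag{14}
$$

For $\omega>0$, define

$$
W(\tau)=2\operatorname{Re}\sum_{j,k}\chi(q_{jk}\tau)\,z_{jk}z_{jk}^*,\qquad P_\omega(\tau)=e^{-\tau}W(\omega\tau).
$$

The matrix $P_\omega$ has size $p$ and a real stable realization of dimension $2p^2$. Let $\beta(t)=e_{\lfloor pt\rfloor\bmod p}$, and take $b(t)=c(t)=\beta(\omega t)$. Thus the actuator and the sensor visit the $p$ coordinates in turn.

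**Proposition 4.** *For $P_\omega$ and this design, $\liminf_{\omega\to\infty}G(b,c)/G_{\rm fix}\ge p/\pi^2$.*

*Proof.* Write $P_\omega(\tau)=\sum_lR_le^{(-1+i\omega_l)\tau}$. The $R_l$ are Hermitian projections, and the $\omega_l$ are the distinct numbers $\pm2\pi\omega q_{jk}$. Since $P_\omega(\tau)^\top=P_\omega(\tau)^*$, formula (2) gives

$$
H(\tau)=\sum_{l,l',l''}\frac{R_{l'}R_lR_{l''}\,e^{(-1+i\omega_l)\tau}}{\big(2+i(\omega_{l'}-\omega_l)\big)\big(2+i(\omega_{l''}-\omega_l)\big)}.
$$

The terms with $l=l'=l''$ sum to $P_\omega/4$, and the others have norm $O(1/\omega)$. In computing limits of $G$, we may therefore replace $H$ by $P_\omega/4$.

For fixed real unit vectors $x,y$, Parseval's identity and (14) give

$$
\int_0^1\big(x^\top W(\tau)y\big)^2d\tau=2\sum_{j,k}|x^\top z_{jk}|^2|y^\top z_{jk}|^2\le4.
$$

For a bounded $1$-periodic function $\phi$, the integral $\int_0^\infty e^{-2\tau}\phi(\omega\tau)d\tau$ tends to $\frac12\int_0^1\phi$, uniformly over bounded families. By (6), we get $\limsup G_{\rm fix}\le1/8$.

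For the moving design, the same averaging gives $G(b,c)\to\mathcal I/32$, where

$$
\mathcal I=\int_0^1\!\!\int_0^1\big(\beta(t)^\top W(t-t')\beta(t')\big)^2dt\,dt'.
$$

Put $f_{jk}(t)=\beta(t)^\top z_{jk}\,\chi(q_{jk}t)$. The function being squared is $\sum_ff(t)\overline{f(t')}$, where $f$ runs over the $f_{jk}$ and their conjugates. Hence

$$
\mathcal I=\sum_{f,f'}|\langle f,f'\rangle|^2\ge2\sum_j\sum_{k,k'}|\langle f_{jk},f_{jk'}\rangle|^2,
$$

with inner products taken in $L^2(0,1)$.

For $t=(a+\xi)/p$ with $a$ an integer and $0\le\xi<1$, we have $f_{jk}(t)=p^{-1/2}\chi(ja^2/p+j\xi-k\xi/p)$. Therefore, if $|k-k'|\le p/2$,

$$
|\langle f_{jk},f_{jk'}\rangle|=\frac1p\Big|\int_0^1\chi\big((k'-k)\xi/p\big)\,d\xi\Big|\ge\frac2{\pi p}.
$$

There are at least $p^2/2$ such pairs $(k,k')$. So $\mathcal I\ge4p/\pi^2$, and $\lim G(b,c)\ge p/(8\pi^2)$. ∎

### D. The order of the advantage

**Theorem 2.** *For every Hurwitz $A\in\mathbb R^{n\times n}$,*

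$$\rho_0(A)\le\pi\sqrt{2n}.$$

*For every $n\ge24$, there are a Hurwitz $A\in\mathbb R^{n\times n}$ and a scalar design with $|b(t)|=|c(t)|=1$ such that*

$$G(b,c)\ge\frac{\sqrt n}{28}\,G_{\rm fix}.$$

*Proof.* Write $\hat H(y+i\omega)=X-iY$ with $X,Y$ real. By (6) and the Cauchy–Schwarz inequality,

$$
\|X\|_{\rm op}^2+\|Y\|_{\rm op}^2\le G_{\rm fix}\int_0^\infty e^{-2y\tau}(\cos^2\omega\tau+\sin^2\omega\tau)\,d\tau=\frac{G_{\rm fix}}{2y}.
$$

Thus $\kappa^2\le2G_{\rm fix}$. Since $H(\tau)=K_0e^{A\tau}\Sigma_0$, Lemmas 3 and 4 give

$$G_{\rm mov}\le\|H\|\,G_{\rm fix}^{1/2}\le\pi\sqrt{2n}\,G_{\rm fix}.$$

For the lower bound, let $p$ be the largest odd prime with $2p^2+2p\le n$. By Bertrand's postulate, the next prime is less than $2p$, so $n<8p^2$. Hence $p/\pi^2>\sqrt n/28$. Apply Proposition 4 with $\omega$ large, and then Lemma 2. ∎

The square-root order holds on an explicit range of gains.

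**Corollary 1.** *If $A$ is Hurwitz and $0<\epsilon,\delta\le\|(sI-A)^{-1}\|_\infty^{-2}$, then $\rho(A;\epsilon,\delta)\le4\pi\sqrt{2n}$. For the matrices in the second part of Theorem 2, $\rho(A;\epsilon,\delta)\ge\sqrt n/112$ throughout this range.*

*Proof.* In this range $\mu\le4$. Apply (5) and Theorem 2. ∎

## V. Conclusions

For a stable time-invariant plant, the coupling between actuator and sensor design has a dynamic effect. Neither device gains anything by moving alone, once fixed designs may share their gain among several devices. A synchronized periodic pair can save more than every fixed design. The largest factor has order $n$ at arbitrary gains (Theorem 1) and order $\sqrt n$ at small gains (Theorem 2). At small gains, an unbounded factor requires non-normal system matrices (Proposition 3).

The best constants remain open. We have placed no limit on the speed of the devices, and we have not treated unstable plants or motion that depends on the measurements.
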